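\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Robustness for the \\ Successive Nonnegative Projection Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of Gillis's theorem that the successive nonnegative projection algorithm (SNPA) solves near-separable nonnegative matrix factorization in the presence of noise, including in the rank-deficient case. The proof follows a single number: the gap between the largest score of a vertex and the largest score of a midpoint. It needs no perturbation theory for projections and no analysis of the vertices of a truncated simplex. It covers every function allowed in the original theorem, tolerates more noise and gives a smaller error bound. In the full-rank case, the same argument removes a factor $\sqrt{r}$ from the condition on the noise.
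\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF), one looks for nonnegative matrices $W$ and $H$ whose product is close to a given data matrix. Arora et al.~\cite{AGKM} showed that this can be done in polynomial time, and robustly, when the columns of $W$ occur among the data points. This condition is called separability; see \cite[Chapter~7]{book} for its history and applications.

\subsection{Near-Separable NMF}

After normalization, the columns of a separable matrix lie in the convex hull of the origin and of $r$ of these columns, $w_1,\dots,w_r$. In near-separable NMF, each column is observed with an error of norm at most $\epsilon$, and the task is to select $r$ observed columns that approximate $W=[w_1,\dots,w_r]$.

\subsection{Successive Projection Algorithms}

The successive projection algorithm (SPA) selects the longest column, projects the data onto its orthogonal complement, and repeats. Gillis and Vavasis~\cite{GV} proved that it is robust when $W$ has rank $r$. Gillis~\cite{G} introduced SNPA, which projects onto a convex hull instead, and proved that it is robust whenever a parameter $\beta=\beta(W)$ is positive. This allows $W$ to be rank deficient. We recall his result, writing $K=\max_i\|w_i\|$ and $\kappa_\beta=K/\beta$. The assumptions and the definition of $\beta$ are in Section~\ref{assdef}.

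\begin{theorem}[\cite{G}, Th.~6 and~7] \label{old}
Let $\tilde M$ and $f$ satisfy Assumptions~\ref{asssep} and~\ref{assf}, with $\beta>0$. Let $\alpha$ be the smallest distance from a column of $W$ to the convex hull of the origin and the other columns. If
\[
\epsilon<\min\left(\frac{\beta^2\mu^{3/2}}{144KL^{3/2}},\ \frac{\alpha\mu}{4LC_0},\ \frac{\beta^2\mu}{128KLC_0}\right),
\qquad C_0=1+144\,\frac{K^2}{\beta^2}\,\frac{L^{3/2}}{\mu^{3/2}},
\]
then SNPA extracts $r$ columns that are, up to permutation, within $C_0\epsilon$ of the columns of $W$. In particular, for $f=\|\cdot\|^2$, a noise level $\epsilon\le\mathcal O(\beta/\kappa_\beta^3)$ leads to an error $\mathcal O(\epsilon\,\kappa_\beta^3)$.
\end{theorem}

The proof in~\cite{G} rests on ten lemmas (Lemmas~2--5, 10--12 and 15--17 there) and has two main parts. The first shows that the residual \emph{vectors} of the $w_i$ remain separated when the extracted columns are inexact, by means of a square-root perturbation bound for projections. The second bounds $f$ over a truncated simplex using \cite[Lemma~2]{GV}, whose proof goes through five types of vertices.

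We know of no shorter proof in the later literature. Kervazo, Gillis and Dobigeon~\cite{KGD} extend SNPA and its guarantees to linear-quadratic mixtures. Jin et al.~\cite{Jin} and Barbarino and Gillis~\cite{BG} give geometric analyses of SPA for the Euclidean norm, which do not cover SNPA.

\subsection{Contribution and Outline of the Paper}

After recalling SNPA in Section~\ref{algo}, we prove the following in Section~\ref{rob}.
\begin{itemize}
\item Theorem~\ref{old} holds with $C_0$ replaced by the smaller constant $C=1+64\frac{K^2}{\beta^2}\frac{L}{\mu}$, under the single and weaker condition $C\epsilon\le\frac{\mu\beta^2}{32KL}$ (Theorem~\ref{main}).
\item The separate guarantee of~\cite{G} for $W$ of full column rank holds without its factor $\sqrt r$ (Theorem~\ref{full}).
\end{itemize}
Both parts of the original proof are avoided. We compare the \emph{values} of the score that SNPA maximizes, at the vertices and at their midpoints. These values are Lipschitz in the extracted columns, so there is no need to know how the projections move. A gap between them is enough to locate the selected column, because
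\begin{equation} \label{mid}
\sum_i h_iw_i=\sum_{i,j}h_ih_j\,\frac{w_i+w_j}{2}\qquad\text{whenever }\sum_ih_i=1 .
\end{equation}
One application of Jensen's inequality to~\eqref{mid} replaces the truncated simplex.

Several ingredients have precedents. The induction on the extracted columns, and the passage from one large weight to a small error, are those of~\cite{GV,G}. Inequality~\eqref{conv} and Lemma~\ref{lip} below are variants of \cite[Lemma~1]{G} and \cite[Lemma~3]{GV}. A gap at midpoints appears in \cite[Lemma~1 and Th.~3]{BG} for the first step of SPA; there it shows that some weight is at least $1/2$, and the error is then found by intersecting edges with a sphere. Applying convexity to~\eqref{mid} is a case of a refinement of Jensen's inequality due to Pe\v{c}ari\'c and Dragomir; see the introduction of~\cite{D}. What we add is that the gap alone gives the error bound and carries the induction. No result from these papers is used in our proofs.

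\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $b_j$ for the $j$th column of a matrix $B$, and $\|B\|_{1,2}=\max_j\|b_j\|$. In any dimension, $\Delta=\{y\ge0:\sum_iy_i\le1\}$. Note that $\|By\|\le\|B\|_{1,2}$ for $y\in\Delta$. If $B$ has no columns, then $By=0$ and $\|B\|_{1,2}=0$.

\section{Successive Nonnegative Projection Algorithm} \label{algo}

The algorithm depends on a function $f$ satisfying Assumption~\ref{assf} below, for example $f=\|\cdot\|^2$. The \emph{score} of a point $x$ with respect to a matrix $B$ is
\[
g_B(x)=\min_{y\in\Delta}f(x-By).
\]
The \emph{residual} $\mathcal R_B(x)$ is the vector $x-By$ at the minimum, which is unique because $f$ is strictly convex. It vanishes exactly when the score does. At each step, SNPA extracts a column of largest score with respect to the columns it already has. Our results hold for any way of breaking ties.

\renewcommand{\thealgorithm}{SNPA}
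\begin{algorithm}[ht!]
\caption{Successive Nonnegative Projection Algorithm \cite{G}}
\begin{algorithmic}[1]
\REQUIRE A matrix $\tilde M$, an integer $r\ge 1$ and a function $f$.
\ENSURE A list $\mathcal K$ of column indices.
\STATE Let $\mathcal K$ and $\tilde B$ be empty.
\WHILE{$|\mathcal K|<r$ and $\max_jg_{\tilde B}(\tilde m_j)>0$}
\STATE Choose $p$ maximizing $g_{\tilde B}(\tilde m_p)$.
\STATE Append $p$ to $\mathcal K$ and set $\tilde B=\tilde M(:,\mathcal K)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Robustness of SNPA} \label{rob}

Section~\ref{assdef} defines the midpoint gap, and Section~\ref{noiseless} bounds it when the extracted columns are exact. Section~\ref{key} shows that scores are stable and that a gap forces a good selection. The main theorem follows in Section~\ref{general}. Section~\ref{fullrank}, on the full-rank case, is not needed for it.

\subsection{Assumptions and Definitions} \label{assdef}

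The two assumptions and the parameter $\beta$ are those of~\cite{G}.

\begin{assumption} \label{asssep}
We have $\tilde M=M+N\in\mathbb R^{m\times n}$ with $M=W[I_r,H']$, where $W\in\mathbb R^{m\times r}$, the columns of $H'$ lie in $\Delta$, and $\|N\|_{1,2}\le\epsilon$.
\end{assumption}

We set $K=\|W\|_{1,2}$ and $w_0=0$. Each column of $M$ is then a convex combination of $w_0,\dots,w_r$, and has norm at most $K$.

\begin{assumption} \label{assf}
The function $f:\mathbb R^m\to\mathbb R_+$ satisfies $f(0)=0$, is $\mu$-strongly convex with $\mu>0$, and has an $L$-Lipschitz gradient.
\end{assumption}

Since $\nabla f(0)=0$, we have $\frac\mu2\|x\|^2\le f(x)\le\frac L2\|x\|^2$. As $0\in\Delta$, this gives
\begin{equation} \label{size}
\frac\mu2\|\mathcal R_B(x)\|^2\le g_B(x)\le\frac L2\|x\|^2 .
\end{equation}
If $y$ and $y'$ attain $g_B(x)$ and $g_B(x')$, then $ty+(1-t)y'\in\Delta$ for $t\in[0,1]$, so strong convexity of $f$ gives
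\begin{equation} \label{conv}
g_B\big(tx+(1-t)x'\big)\le t\,g_B(x)+(1-t)\,g_B(x')-\frac\mu2\,t(1-t)\,\|\mathcal R_B(x)-\mathcal R_B(x')\|^2 .
\end{equation}
In particular, $g_B$ is convex.

\paragraph{Definition (Parameter $\beta$)}
The parameter $\beta=\beta(W)$ is the largest number such that, for $1\le i,j\le r$,
\begin{align}
\|\mathcal R_{W(:,\mathcal J)}(w_j)\|&\ge\beta
&&\text{for }\mathcal J=\{1,\dots,r\}\setminus\{j\}, \label{b1}\\
\|\mathcal R_{W(:,\mathcal J)}(w_i)-\mathcal R_{W(:,\mathcal J)}(w_j)\|&\ge\sqrt2\,\beta
&&\text{for }i\ne j\text{ and all }\mathcal J\subseteq\{1,\dots,r\}\setminus\{i,j\}. \label{b2}
\end{align}
By~\eqref{size} and~\eqref{b1}, we have $\mu\beta^2\le LK^2$.

\paragraph{Definition (Midpoint Gap)}
Let $\mathcal U\subseteq\{1,\dots,r\}$ be nonempty; it will index the columns of $W$ that remain to be found. Call a pair $(i,j)\in\{0,\dots,r\}^2$ \emph{good} if $i=j\in\mathcal U$, and \emph{bad} otherwise. For a matrix $B$, we set
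\[
F_B=\max_{1\le i\le r}g_B(w_i)
\qquad\text{and}\qquad
\tau_{\mathcal U}(B)=F_B-\max_{(i,j)\text{ bad}}\,g_B\Big(\frac{w_i+w_j}2\Big).
\]

\subsection{The Gap in the Noiseless Case} \label{noiseless}

\begin{lemma} \label{gap}
If $B$ consists of the columns of $W$ whose indices are not in $\mathcal U$, then $\tau_{\mathcal U}(B)\ge\mu\beta^2/4$.
\end{lemma}
\begin{proof}
Removing columns from a matrix can only increase the scores. Hence~\eqref{size} and~\eqref{b1}, applied to any index in $\mathcal U$, give $F_B\ge\mu\beta^2/2$. Now let $(i,j)$ be bad, and use~\eqref{conv} with $t=1/2$. If $i$ and $j$ are both in $\mathcal U$, they are distinct, and by~\eqref{b2} the midpoint has score at most $F_B-\mu\beta^2/4$. Otherwise $w_i$ or $w_j$ has score zero, and the midpoint has score at most $F_B/2\le F_B-\mu\beta^2/4$.
\end{proof}

\subsection{Key Lemmas} \label{key}

The next two lemmas hold for an arbitrary matrix $B$ with $m$ rows.

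\begin{lemma} \label{lip}
If $\|x\|\le K$ and $\|x-x'\|+\|B-B'\|_{1,2}\le\eta\le K/2$, then
\[
|g_B(x)-g_{B'}(x')|\le2KL\eta .
\]
\end{lemma}
\begin{proof}
Let $u=x-By=\mathcal R_B(x)$ with $y\in\Delta$. Since $\nabla f$ is $L$-Lipschitz,
\[
0\le f(u+v)\le f(u)+\nabla f(u)^Tv+\frac L2\|v\|^2\qquad\text{for all }v.
\]
Taking $v=-\nabla f(u)/L$ and using~\eqref{size} gives $\|\nabla f(u)\|^2\le2Lf(u)\le L^2\|x\|^2$. Taking $v=(x'-B'y)-u$, which has norm at most $\eta$, then gives
\[
g_{B'}(x')-g_B(x)\le f(u+v)-f(u)\le L\eta\,(\|x\|+\eta/2).
\]
The same inequality holds with $(x,B)$ and $(x',B')$ exchanged, and both $x$ and $x'$ have norm at most $3K/2$.
\end{proof}

\begin{lemma} \label{select}
Suppose that $\epsilon\le K/2$ and $\tau_{\mathcal U}(B)\ge\tau>2KL\epsilon$. If $\tilde m_p$ maximizes $g_B$ among the columns of $\tilde M$, then $g_B(\tilde m_p)>0$ and
\[
\|\tilde m_p-w_\ell\|\le\epsilon\left(1+\frac{8K^2L}{\tau}\right)\qquad\text{for some }\ell\in\mathcal U .
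\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lip}, the noise changes the score of each column of $M$ by at most $2KL\epsilon$. Since $w_1,\dots,w_r$ are columns of $M$, we get $g_B(\tilde m_p)\ge F_B-2KL\epsilon$, which is positive because $F_B\ge\tau$. It follows in turn that $g_B(m_p)\ge F_B-4KL\epsilon$.

Write $m_p=\sum_{i=0}^rh_iw_i$ as a convex combination, and let $\ell$ maximize $h_\ell$ over $\mathcal U$. In~\eqref{mid}, the weights $h_ih_j$ sum to one, and the good pairs have total weight $\sum_{i\in\mathcal U}h_i^2\le h_\ell$. By convexity of $g_B$,
\[
F_B-4KL\epsilon\;\le\;g_B(m_p)\;\le\;\sum_{i,j=0}^rh_ih_j\,g_B\Big(\frac{w_i+w_j}2\Big)\;\le\;F_B-\tau(1-h_\ell).
\]
Thus $1-h_\ell\le4KL\epsilon/\tau$. We conclude with $\|\tilde m_p-w_\ell\|\le\epsilon+\sum_{i\ne\ell}h_i\|w_i-w_\ell\|\le\epsilon+2K(1-h_\ell)$.
\end{proof}

\subsection{Robustness of SNPA when $\beta(W)>0$} \label{general}

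\begin{theorem} \label{main}
Let $\tilde M$ and $f$ satisfy Assumptions~\ref{asssep} and~\ref{assf}, with $\beta>0$. Suppose that
\[
C\epsilon\le\frac{\mu\beta^2}{32KL},\qquad\text{where}\quad C=1+64\,\frac{K^2}{\beta^2}\,\frac L\mu .
\]
Then SNPA returns $r$ distinct indices, and there is a permutation $\pi$ of $\{1,\dots,r\}$ such that
\[
\max_{1\le j\le r}\|\tilde m_{\mathcal K(j)}-w_{\pi(j)}\|\le C\epsilon .
\]
\end{theorem}
\begin{proof}
Since $\mu\beta^2\le LK^2$, we have $\epsilon\le C\epsilon\le K/32$. Suppose that, after $s<r$ steps, the matrix $\tilde B$ of extracted columns satisfies $\|\tilde B-B\|_{1,2}\le C\epsilon$, where $B$ consists of $s$ distinct columns of $W$. This is trivially so for $s=0$. Let $\mathcal U$ index the other columns of $W$.

By Lemma~\ref{lip}, replacing $B$ with $\tilde B$ changes the score of each vertex and each midpoint by at most $2KLC\epsilon$. Lemma~\ref{gap} therefore gives
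\[
\tau_{\mathcal U}(\tilde B)\ge\frac{\mu\beta^2}4-4KLC\epsilon\ge\frac{\mu\beta^2}8>2KL\epsilon .
\]
Apply Lemma~\ref{select} to $\tilde B$ with $\tau=\mu\beta^2/8$. The largest score is positive, so SNPA continues and selects a new index. The selected column is within $\epsilon(1+8K^2L/\tau)=C\epsilon$ of some $w_\ell$ with $\ell\in\mathcal U$. This completes the induction.
\end{proof}

The errors do not accumulate because the earlier ones only affect the gap, of which they use up at most half. For the Euclidean norm, the result reads as follows.

\begin{corollary} \label{euclid}
Let $\tilde M$ satisfy Assumption~\ref{asssep} with $\beta>0$. If $\epsilon\le\beta/(2080\,\kappa_\beta^3)$, then SNPA with $f=\|\cdot\|^2$ recovers all the columns of $W$ with error at most $65\,\epsilon\,\kappa_\beta^2$.
\end{corollary}
\begin{proof}
Here $\mu=L=2$, so $\kappa_\beta\ge1$ and $C\le65\kappa_\beta^2$. Hence $C\epsilon\le\beta^2/(32K)$, and Theorem~\ref{main} applies.
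\end{proof}

These two statements contain Theorem~\ref{old}. Indeed, $L\ge\mu$ gives $C\le C_0$, so the third bound on $\epsilon$ in Theorem~\ref{old} implies the hypothesis of Theorem~\ref{main}, and our error $C\epsilon$ is at most $C_0\epsilon$. (An error quadratic in $\kappa_\beta$ is already implicit in the constant $C_0$ of~\cite{G}.)

\subsection{Robustness of SNPA when $W$ has Full Column Rank} \label{fullrank}

When $W$ has rank $r$, the gap for $\tilde B$ can be bounded directly in terms of the smallest singular value $\sigma=\sigma_r(W)\le K$.

\begin{theorem} \label{full}
Let $\tilde M$ and $f$ satisfy Assumptions~\ref{asssep} and~\ref{assf}, with $W$ of rank $r$. Suppose that
\[
C'\epsilon\le\frac\sigma5\sqrt{\frac\mu L},\qquad\text{where}\quad C'=1+64\,\frac{K^2}{\sigma^2}\,\frac L\mu .
\]
Then the conclusion of Theorem~\ref{main} holds with $C'$ in place of $C$.
\end{theorem}
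\begin{proof}
We use the same induction, with $\|\tilde B-B\|_{1,2}\le C'\epsilon\le\sigma/5$ and $\tau=\mu\sigma^2/8$. The hypothesis gives $\epsilon\le K/5$ and $2KL\epsilon\le\mu\sigma^2/160<\tau$. By Lemma~\ref{select}, it is therefore enough to show that $\tau_{\mathcal U}(\tilde B)\ge\tau$.

For $i\in\mathcal U$, write $u_i=\mathcal R_{\tilde B}(w_i)=w_i-\tilde By_i$ with $y_i\in\Delta$. This vector is within $\sigma/5$ of $w_i-By_i=Wz_i$, where $z_i$ agrees with the $i$th unit vector on $\mathcal U$. Hence, for distinct $i,j\in\mathcal U$,
\[
\|u_i-u_j\|\ge(\sqrt2-2/5)\,\sigma\ge\sigma,
\]
and by~\eqref{conv} the midpoint has score at most $F_{\tilde B}-\tau$. In the same way, $\|u_i\|\ge4\sigma/5$ for $i\in\mathcal U$, so that $F_{\tilde B}\ge8\mu\sigma^2/25$ by~\eqref{size}. Every other bad pair contains an index $i\notin\mathcal U$, for which
\[
g_{\tilde B}(w_i)\le\frac L2(C'\epsilon)^2\le\frac{\mu\sigma^2}{50}\le F_{\tilde B}-2\tau .
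\]
By convexity, its midpoint also has score at most $F_{\tilde B}-\tau$.
\end{proof}

The corresponding result \cite[Th.~4]{G} has error $C_0'\epsilon$ with $C_0'=1+144(K/\sigma)^2(L/\mu)^{3/2}$, and requires in particular that $C_0'\epsilon<\sigma/(2\sqrt{2r})$. Since $C_0'\ge2\sqrt{L/\mu}\,C'$ and $4\sqrt2>5$, it follows from Theorem~\ref{full}. For $f=\|\cdot\|^2$, the condition $\epsilon\le\sigma^3/(325K^2)$ is now sufficient, whatever the value of $r$.

\section{Conclusion and Further Research}

In this paper, we have derived the robustness of SNPA from three facts: strong convexity creates a gap at the midpoints, small perturbations preserve this gap, and Jensen's inequality turns it into an error bound. We have not tried to optimize the constants. It would be interesting to know whether the noise level $\beta/\kappa_\beta^3$ has the right order in the rank-deficient case. The error bound of SPA is shown to be tight in~\cite{BG}, where the same question for SNPA is left open.

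\end{document}
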